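# A nearly linear time FPTAS for the single machine weighted tardiness problem with a common due date

Claude

*Autonomous unpublished manuscript*

**keywords:** Approximation algorithms; Scheduling problem; Weighted tardiness; Conditional lower bound

## 1 Introduction

We are given $n$ jobs that must be processed one at a time, without preemption, on a machine available from time zero. Job $j$ has a positive integer processing time (or *length*) $p_j$ and a positive integer weight $w_j$. The jobs share a due date $d\ge 0$. If job $j$ completes at time $C_j^S$ in a schedule $S$, its *tardiness* is $(C_j^S-d)^+$, where $a^+=\max\{a,0\}$. The job is *tardy* if this value is positive, and *early* otherwise. We wish to minimize
$$T(S)=\sum_{j=1}^n w_j(C_j^S-d)^+,$$
and we denote the minimum by OPT. A *fully polynomial-time approximation scheme* (FPTAS) returns a schedule with $T(S)\le(1+\varepsilon)\mathrm{OPT}$ in time polynomial in the input length and $1/\varepsilon$.

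Yuan [18] proved that the problem is NP-hard. Lawler–Moore [16] solved it in pseudopolynomial time, and Fathi–Nuttle [8] gave a 2-approximation in $O(n^2)$ time. The first FPTAS is due to Kellerer–Strusevich [13]. Kabasawa–Murata–Shigeno [11] made it strongly polynomial, with running time $O((n^7/\varepsilon^3)\log n\log(n/\varepsilon))$. Kacem [12] later presented an FPTAS with a stated running time of $O(n^2/\varepsilon)$; see also the note on that algorithm by Kianfar–Moslehi [14]. We know of no smaller published bound.

This paper gives a deterministic, strongly polynomial FPTAS with running time
$$O(n\log n)+\tilde O\!\left(\min\left\{\frac n\varepsilon,\ \frac1{\varepsilon^2}\right\}\right).$$
Here we count arithmetic operations and comparisons, and $\tilde O$ hides only powers of $\log(2/\varepsilon)$. Up to logarithmic factors, this saves a factor of $n$ over Kacem's bound for every $\varepsilon$, and the time is linear in $n$ once $n\ge1/\varepsilon^2$. We also prove that, under the Strong Exponential Time Hypothesis (SETH), no FPTAS has an exponent of $1/\varepsilon$ below one.

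Section 2 reviews the earlier approach and rewrites the objective. Section 3 reduces the number of jobs to $\tilde O(1/\varepsilon)$. Section 4 presents the FPTAS, and Section 5 proves the lower bound.

## 2 Previous Work and Basic Properties

We assume that $0<\varepsilon<1$, that schedules have no idle time, and that $D=\sum_jp_j-d$ is positive. An instance is described by its jobs and $D$, and rational data are allowed. When jobs are deleted or shortened, $D$ is kept fixed unless we say otherwise. We write $p(A)$ and $w(A)$ for the total length and weight of a job set $A$, and call $\rho_j=w_j/p_j$ the *density* of job $j$.

As in [13], the first tardy job is called *straddling*, and the other tardy jobs are called *late*. By Smith's rule [17], weighted completion time is minimized precisely by the orders of non-increasing density, so an optimal schedule processes its late jobs in such an order. The straddling job need not respect this order. The schemes of [11, 13] therefore run one dynamic program for each choice of the straddling job, and they round its states after every job. The enumeration costs a factor of $n$, and dividing the error among $n$ roundings costs further factors of $n$. To avoid these losses, we use an integral form of the classical quadratic expression for weighted completion time (cf. [7]).

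An *item* $(x,v)$ has length $x$, weight $v$ and density $v/x$. Items of length zero are ignored. A finite family $X$ of items is *covering* if its total length is at least $D$. For such a family, define
$$t_X(r)=D-\sum_{(x,v)\in X:\ v/x\le r}x,\qquad \Phi(X)=\frac12\int_0^\infty\bigl(t_X(r)^+\bigr)^2dr+\frac12\sum_{(x,v)\in X}xv .$$
A *solution* is a covering family with at most one item for each job $j$, of the form $(x_j,w_j)$ with $x_j\le p_j$. The job is *used* if $x_j>0$ and *whole* if $x_j=p_j$. Increasing $x_j$ does not increase $t_X$ anywhere. Hence
$$\text{increasing }x_j\text{ by }e\text{ raises }\Phi\text{ by at most }w_je/2. \tag{1}$$

**Lemma 1** *(a) Any solution $X$ can be turned, by sorting, into a schedule $S$ with $T(S)\le\Phi(X)$.*

*(b) There is a solution $X^*$ of total length $D$ with $\Phi(X^*)=\mathrm{OPT}$, containing an item $(\delta^*,w_s)$ with the following properties. All other items are whole jobs of density at most $w_s/\delta^*$. Every job $j$ with $w_j<w_s$ and $\rho_j\le w_s/\delta^*$ is used.*

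*Proof.* Number the items $(x_i,v_i)$ by non-decreasing density $r_i$, and put $t_i=D-\sum_{l<i}x_l$. Then
$$\Phi(X)=\sum_i\frac{r_i}2\Bigl((t_i^+)^2-((t_i-x_i)^+)^2+x_i^2\Bigr)\ge\sum_iv_it_i^+ .$$
If the total length is $D$, equality holds, and $\Phi(X)$ is the weighted completion time of the items in Smith's order. For (a), process the unused jobs first and the used jobs in the reverse of this numbering. The unused jobs are early, and the job of item $i$ has tardiness at most $t_i^+$.

For (b), take an optimal schedule with as many tardy jobs as possible. Let $s$ be its straddling job and $\delta^*$ the tardiness of $s$. Let $X^*$ consist of $(\delta^*,w_s)$ and the late jobs. Smith's rule gives $\mathrm{OPT}\ge\Phi(X^*)$, and (a) gives the converse. Thus the items already appear in order of non-increasing density.

Moving an early job $j$ to the position just after $s$ changes the cost by $w_j\delta^*-w_s\min\{p_j,\delta^*\}$. Suppose that $w_j<w_s$ and $\rho_j\le w_s/\delta^*$. If $p_j\ge\delta^*$, the cost decreases. If $p_j<\delta^*$, the cost does not increase and the number of tardy jobs grows. Both are impossible. ∎

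We call such an $X^*$ *normal*. For a normal solution, $t_{X^*}(r)$ is the total length of the items of density greater than $r$. Since $\int t_{X^*}^2\le2\,\mathrm{OPT}$,
$$\text{the items of }X^*\text{ of density at least }r\text{ have total length at most }\sqrt{2\,\mathrm{OPT}/r}. \tag{2}$$

We next need a quick estimate of OPT. It comes from a greedy rule in the spirit of [8].

**Lemma 2** *A value $U$ with $\mathrm{OPT}\le U\le3\,\mathrm{OPT}$ can be found in $O(n\log n)$ time.*

*Proof.* Build a schedule backwards, starting with $t_1=D$. While $t_i>0$, choose a remaining job $j$ that minimizes $w_j/\min\{p_j,t_i\}$, call this minimum $r_i$, and set $t_{i+1}=(t_i-p_j)^+$. Two heaps, for the jobs with $p_j<t_i$ and with $p_j\ge t_i$, give the time bound. The values $r_i$ are non-decreasing, and the cost is $U=\sum_ir_it_i(t_i-t_{i+1})$.

Let $X^*$ be normal, with lengths $x^*_j$. Let $i_0$ be the first step at which some remaining job $j$ has $x_j^*\ge t_{i_0}$, or $i_0=\infty$ if there is none. Such a job is available at every later step, so $r_it_i\le w_j$ for $i\ge i_0$. These steps cost at most $w_jt_{i_0}\le\mathrm{OPT}$ in total.

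For $i<i_0$, every item of $X^*$ of density below $r_i$ belongs to a job chosen before step $i$. Hence $t_{X^*}(r)\ge t_i$ for $r<r_i$. With $r_0=0$, these steps cost at most
$$\sum_{i<i_0}r_i(t_i^2-t_{i+1}^2)\le\sum_{i<i_0}(r_i-r_{i-1})t_i^2\le\int_0^\infty t_{X^*}^2\,dr\le2\,\mathrm{OPT}.\qquad∎$$

A *piece* of job $j$ is an item $(x,\rho_jx)$ with $0<x\le p_j$. Unlike an item of a solution, it carries only a proportional share of the weight. We shall fill rounding gaps with pieces and remove them afterwards by the next lemma. Its proof uses the inequality
$$\psi_z(a):=a^2-((a-z)^+)^2\ge\max\{0,\,2az-z^2\}\qquad(a,z\ge0). \tag{3}$$

**Lemma 3** *Let a covering family $X$ contain a piece $(x,\rho_jx)$. For some $z\in\{p_j,p_j/2,p_j/4,\dots\}$ with $z\ge x$, replacing the piece by $(z,w_j)$ raises $\Phi$ by at most $w_jx\,(1+3\log_2(p_j/x))$.*

*Proof.* Put $w=w_j$ and $t=t_X^+$. The replacement raises $t_X$ by $x$ on $[\rho_j,w/z)$ and lowers it by $z-x$ on $[w/z,\infty)$. So $\Phi$ rises by at most
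$$x\int_{\rho_j}^{w/z}\Bigl(t+\frac x2\Bigr)dr+\frac{wz}2-\frac12\int_{w/z}^{2w/z}\psi_{z-x}(t)\,dr .$$
Try $z=p_j,p_j/2,\dots$, and stop as soon as $z<2x$ or $\int_{w/z}^{2w/z}t\,dr\ge2w$. The final $z$ is at least $x$, so at most $\log_2(p_j/x)$ values are rejected. The interval $[w/z',2w/z']$ of each rejected value $z'$ contributes at most $3w$ to the first integral.

If the final $z$ is below $2x$, the last two terms sum to at most $wx$. Otherwise $\psi_{z-x}(t)\ge\psi_{z/2}(t)\ge zt-z^2/4$. The last integral is then at least $wz$, and the last two terms sum to at most zero. ∎

## 3 Reduction Algorithm

Let $\theta=2^{-\lambda}$, where the integer $\lambda$ exceeds a sufficiently large absolute constant and will be chosen in Section 4. Powers of two may have negative exponents. The following procedure shrinks the instance. Its last two steps adapt familiar devices from knapsack approximation [10, 15].

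**step 1** Divide all weights by the value $U$ of Lemma 2, so that $1/3\le\mathrm{OPT}\le1$. Replace each $p_j$ by $\min\{p_j,1/w_j\}$. If the total length is now $D$, use all jobs and stop. Otherwise index the jobs so that $\rho_1\le\dots\le\rho_n$, and put $\rho_{n+1}=\infty$. Let $b$ be the first index for which $L=p_1+\dots+p_b-D$ satisfies $L>0$ and $\rho_{b+1}L^2\ge1$. Divide $D$ and all lengths by $L$, and multiply all weights by $L$.

**step 2** Delete the jobs with $\rho_j>\theta^{-2}$. Fix the set $F=\{j:\rho_j<\theta^2\}$ at the end of the schedule in Smith's order. Remove $F$ and decrease $D$ by $p(F)$. If $D\le0$, stop.

**step 3** The *level* $\tau_j$ of job $j$ is the power of two with $1\le\rho_j\tau_j^2<4$. For each level $\tau$, put $h=\theta\tau$ and call the jobs of this level with $p_j<h$ *short*. Scan them by non-decreasing density and cut them into consecutive *bundles* with lengths in $[h,2h)$; the last bundle may be shorter. Replace each bundle by one job of the same total length and weight. Index the jobs by non-decreasing density again.

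**step 4** For each level $\tau$ and each power of two $\ell\in[h,\tau]$, the jobs of level $\tau$ with $\ell\le p_j<2\ell$ form a *class*. Put $K=3\tau/\ell$. The first $2K$ jobs of the class are *leading*, and the others are *trailing*. Among the trailing jobs of the class with the same value of $\lfloor p_j/h\rfloor$, keep the first $K$ and delete the rest.

A bundle shorter than $h$ belongs to no class and is also called leading. A job $j$ in a class satisfies
$$w_jh\le 8\ell h/\tau^2=24\,\theta/K. \tag{4}$$

**Lemma 4** *The procedure takes $O(n\log n+n\lambda)$ time. If it stops early, it gives a schedule with additive error $O(\theta)$. Otherwise it leaves $m\le n$ jobs, where $m=O(\lambda^2/\theta)$, with optimum at most 2 and*
$$\theta^2\le\rho_j\le\theta^{-2},\qquad p_j\le\tau_j,\qquad w_j\le2/\tau_j .$$
*A schedule for these jobs with additive error $e$ gives a schedule for the input with additive error $e+O(\theta\lambda^3)$. All errors are measured in units of $U$.*

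*Proof.* A reduced schedule is carried back by opening the bundles, appending $F$, putting the deleted jobs first and restoring the lengths. Apart from the fixed cost of $F$, this adds no cost. It therefore suffices to bound the increase of the optimum in each step. The increases will total $O(\theta\lambda^3)\le1$, so the optimum is at most 2 at every stage.

In step 1, a normal solution has $w_jx_j\le\mathrm{OPT}\le1$, so it survives the shortening. Afterwards $w_jp_j\le1$, which means $p_j\le\rho_j^{-1/2}$ and $w_j\le\rho_j^{1/2}$. The choice of $b$ gives $L-p_b<\rho_b^{-1/2}$, and hence $L<2\rho_b^{-1/2}$. The scaling preserves all costs, and after it
$$p_1+\dots+p_b=D+1,\qquad\rho_b<4,\qquad\rho_{b+1}\ge1 .$$

For step 2, remove the items of density above $\theta^{-2}$ from a normal solution. By (2), their total length $g$ is at most $\sqrt2\,\theta$. If $g>0$, the remaining items are whole jobs filling the last $D-g$ time units. Among the other jobs in $\{1,\dots,b\}$, choose a minimal set of total length at least $g$, and process it immediately before them. This set has weight at most $4g+2$, and its jobs have tardiness at most $g$. So the deletion costs $O(\theta)$.

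In a normal solution of the resulting instance, the jobs $j>b$ supply length at most 2, by (2). Hence $\sum_{j\le b}(p_j-x_j)\le3$. The jobs of $F$ have index at most $b$ and weight below $\theta$. By (1), making them whole costs at most $3\theta/2$. They then come last in the schedule of Lemma 1(a), as step 2 requires.

For step 3, take a normal solution $X^*$ and a level $\tau$. Its items from short jobs of this level have total length $\mu\le2\tau$. Replace them by the shortest initial run of bundles of total length at least $\mu$.

Let $N(r)$ be the total length of the short jobs of this level with density at most $r$. The removed items of density at most $r$ have total length at most $\min\{\mu,N(r)\}$. The inserted bundles of density at most $r$ have at least this length, except that up to $2h$ may be missing if a bundle has members on both sides of $r$. This exception requires $r\in[\tau^{-2},4\tau^{-2})$, where $t_{X^*}(r)\le2\tau$. So the integral in $\Phi$ rises by $O(\tau^{-2}\cdot\tau h)=O(\theta)$. The sum $\sum xv$ rises by at most $(2\tau+2h)\cdot8h/\tau^2=O(\theta)$. There are at most $2\lambda+1$ levels, so the total is $O(\theta\lambda)$. Bundles keep their level and satisfy $w_jp_j\le16\theta^2\le1$. This also gives the stated bounds on $p_j$ and $w_j$.

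For step 4, inequality (2) shows that
$$\text{a normal solution uses at most }2\tau/\ell+1\le K\text{ jobs of a class.} \tag{5}$$
Within each group of trailing jobs with equal $\lfloor p_j/h\rfloor$, map the used jobs, in order, to the first jobs of the group. If $j$ is mapped to $j'$, then $\rho_{j'}\le\rho_j$ and $|p_{j'}-p_j|<h$. Replace $(x_j,w_j)$ by $(x_jp_{j'}/p_j,\,w_{j'})$ together with a piece of length $h$ of an unused leading job of the class. By (5), these pieces can be taken from distinct jobs.

Both new items have density at most $w_j/x_j$, and their total length is at least $x_j$. Thus $t_X$ does not increase. The sum $\sum xv$ rises by $O(\ell h/\tau^2)=O(\theta/K)$ per replacement. By Lemma 3 and (4), removing the piece costs $O(\lambda\theta/K)$. There are at most $K$ replacements in each of $O(\lambda^2)$ classes, so the total is $O(\theta\lambda^3)$.

Each class retains at most $2K+K\ell/h\le9/\theta$ jobs, which bounds $m$. The running time is that of sorting and of $O(\lambda)$ operations per job. ∎

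## 4 Nearly Linear Time Algorithm

We now work with the reduced jobs $1,\dots,m$, where $\rho_1\le\dots\le\rho_m$, and OPT denotes their optimum. A straddling job $j$ splits the other jobs into those of smaller and those of larger index. We handle the former by one table and the latter by short lists of job sets. The table and the lists are shared among the choices of $j$.

For the table, we give each job $i$ a length $a_i^1$ for being taken and a length $a_i^0$ for being skipped. Let $h_i=\theta\tau_i$.

- If $i$ is trailing, then $a_i^1=h_i\lfloor p_i/h_i\rfloor$ and $a_i^0=0$.
- If $i$ is leading and $p_i\ge h_i$, then $a_i^1=p_i$, and $a_i^0$ is the number in $[h_i,2h_i)$ congruent to $p_i$ modulo $h_i$.
- If $p_i<h_i$, then $a_i^1=a_i^0=p_i$.

For $I\subseteq\{1,\dots,j-1\}$, put $t_1=D$. For $i<j$, let $t_{i+1}=(t_i-a_i^1)^+$ if $i\in I$, and $t_{i+1}=(t_i-a_i^0)^+$ otherwise. With $\rho_0=0$, define
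$$G_j(y)=\min_I\Bigl\{\frac12\sum_{i\le j}(\rho_i-\rho_{i-1})t_i^2+\frac12\sum_{i\in I}w_ip_i\ \Bigm|\ t_j\le y,\ \ t_i\le2\tau_i\text{ for all }i\le j\Bigr\},$$
where the minimum of the empty set is $\infty$. For $i<j$, the difference $a_i^1-a_i^0$ is a multiple of $h_i$, and hence of $h_j$. All positive values of $t_j$ are therefore congruent modulo $h_j$, and only $O(1/\theta)$ of them are allowed. Dynamic programming on $(j,t_j)$ computes all the non-increasing step functions $G_j$ in $O(m/\theta)$ time.

For a job set $A$, let $c(A)$ be its weighted completion time in Smith's order from time zero. Let $M_A(r)$ be the total length of its jobs of density above $r$. For $A\subseteq\{j,\dots,m\}$, put
$$E_j(A)=w(A)-\rho_jp(A)=\int_{\rho_j}^\infty M_A\,dr,$$
$$Z_j(A)=c(A)-\frac{\rho_jp(A)^2}2=\frac12\int_{\rho_j}^\infty M_A^2\,dr+\frac12\sum_{i\in A}w_ip_i .$$
Both values are nonnegative and monotone under inclusion.

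A *candidate* is a triple $(j,A,\delta)$ with $A\subseteq\{j+1,\dots,m\}$ and $0\le\delta\le p_j$. It represents job $j$ straddling with tardiness $\delta$, followed by $A$. Its *value* is
$$V(j,A,\delta)=G_j(\delta+p(A))+H_j(A,\delta),$$
where
$$\begin{aligned}H_j(A,\delta)&=c(A)+\delta\,(w(A)+w_j)-\tfrac12\rho_j(\delta+p(A))^2\\&=Z_j(A)+\delta E_j(A)+w_j\delta-\tfrac12\rho_j\delta^2 .\end{aligned}\tag{6}$$

Let $\beta=c_0\theta\lambda^3\le1$, where the absolute constant $c_0\ge1$ is fixed in Lemma 5. A *guess* is a quadruple $(\tau,q,\bar\delta,\bar\eta)$ of powers of two with
$$\theta\le\tau\le1/\theta,\qquad\bar\eta\le\bar\delta\le\tau,\qquad q\tau\le2,\qquad q\bar\eta\ge\beta/8 .$$
Its entries estimate the level, weight and tardiness of the straddling job, and the distance from the due date to the nearer end of that job. There are $O(\lambda^4)$ guesses. For each guess, put
$$Y=100\lambda q\bar\eta,\qquad k=\frac{18\lambda\,(1+\lfloor\log_2m\rfloor)}{q\tau},$$
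and let $\xi$ be the largest power of two with $12Y\xi^2\le\beta/k$. Note that $\xi\le1$.

The operation $\mathrm{thin}_j$ acts as follows on a family of subsets $B$ of $\{j,\dots,m\}$. It discards the sets with $p(B)>3\tau$ or $\bar\delta E_j(B)>3Y$. It partitions the rest into *buckets* according to $\lfloor p(B)/\bar\eta\rfloor$, and assigns to each set the point
$$\pi(B)=\left(\frac{p(B)}{\bar\eta}-\Bigl\lfloor\frac{p(B)}{\bar\eta}\Bigr\rfloor,\ \frac{\bar\delta E_j(B)}{3Y}\right)\in[0,1]^2 .$$
For each bucket and each $u\in\xi\mathbb Z^2\cap[-1,2]^2$, it keeps one set minimizing $Z_j(B)+12Y\|\pi(B)-u\|^2$. This is a version of the nearest-neighbor construction of coresets [2, 5], which goes back to Dudley [6].

We run the following procedure for every guess. Its step 3 is the logarithmic merging method of Bentley–Saxe [4].

**step 0** Let the lists $\mathcal L_0,\mathcal L_1,\dots,\mathcal L_{\lfloor\log_2m\rfloor}$ be empty, and set $j=m$.

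**step 1** Let $\mathcal L$ consist of the empty set and all sets stored in the lists. Find and record a candidate $(j,A,\delta)$ of minimum value with $A\in\mathcal L$.

**step 2** If $w_j<q$, add $j$ to every stored set and put $\mathcal N=\{\{j\}\}$. Otherwise leave the stored sets unchanged and put $\mathcal N=\{B\cup\{j\}\mid B\in\mathcal L\}$.

**step 3** Let $2^i$ be the largest power of two dividing $m+1-j$. As in a binary counter, $\mathcal L_i$ is empty. Set $\mathcal L_i=\mathrm{thin}_j(\mathcal N\cup\mathcal L_0\cup\dots\cup\mathcal L_{i-1})$, and empty $\mathcal L_0,\dots,\mathcal L_{i-1}$. If $j>1$, decrease $j$ by one and go to step 1.

The best candidate recorded over all guesses is converted into a schedule by the next lemma.

**Lemma 5** *(a) A candidate of finite value $V$ can be converted in $O(m^2\lambda^2)$ time into a schedule of cost at most $V+\beta$. In particular, $V\ge\mathrm{OPT}-\beta$.*

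*(b) Let $X^*$ be normal, with $s$ and $\delta^*$ as in Lemma 1. Let $J^*$ be its set of used jobs, $A^*=\{i\in J^*:i>s\}$ and $f=\max J^*$. Then*
$$V(s,A^*,\delta^*)\le\mathrm{OPT},\qquad V(f,\emptyset,p_f)\le\mathrm{OPT}+w_s(p_s-\delta^*)/2 .$$

*Proof.* For a candidate $(j,A,\delta)$, let $X_1$ consist of $(\delta,w_j)$ and the jobs of $A$. Let $M(r)$ be the total length of its items of density above $r$. All these items have density at least $\rho_j$. By Smith's rule and the first line of (6),
$$\frac12\int_{\rho_j}^\infty M^2\,dr+\frac12\sum_{(x,v)\in X_1}xv\le H_j(A,\delta), \tag{7}$$
with equality if $(\delta,w_j)$ is a densest item of $X_1$.

(a) Let $I$ attain $G_j(\delta+p(A))$. Form $X$ from $X_1$, the whole jobs of $I$, and a piece of length $a_i^0$ of each leading job $i<j$ outside $I$. We have $t_X(r)\le t_i$ on $[\rho_{i-1},\rho_i)$ for $i\le j$, and $t_X(r)\le M(r)$ for $r\ge\rho_j$. Hence $X$ is covering. By (7), $\Phi(X)$ exceeds $V$ by at most the terms $xv/2$ of the pieces.

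Remove the pieces one at a time by Lemma 3. Including its term $xv/2$, the piece of job $i$ costs $O(\lambda w_ih_i)$. By (4), this sums to $O(\lambda\theta)$ over the leading jobs of a class. The same bound holds for the at most one job per level that lies in no class. The total is $O(\theta\lambda^3)$, and we choose $c_0$ so that it is at most $\beta$. Lemma 1(a) now gives the schedule. Each piece requires $O(\lambda)$ evaluations of $\Phi$, each taking $O(m\log m)=O(m\lambda)$ time.

(b) Put $J^*_i=\{l\in J^*:l<i\}$, and take $I=J_j^*$ in the definition of $G_j$. We claim that
$$t_i\le(D-p(J_i^*))^+\le2\tau_i\qquad(i\le j).$$
By (5), rounding down the trailing jobs of a class loses length at most $Kh$. If the class has a trailing job of index below $i$, then all its $2K$ leading jobs have index below $i$. At least $K$ of them are skipped, and each of these supplies length at least $h$. This proves the first inequality. The second follows from (2).

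Regard $J^*$ as a family of whole jobs. The claim gives
$$G_j\bigl((D-p(J_j^*))^+\bigr)\le\frac12\int_0^{\rho_j}\bigl(t_{J^*}^+\bigr)^2dr+\frac12\sum_{i\in J_j^*}w_ip_i .$$
For $j=s$, the argument of $G_s$ is $\delta^*+p(A^*)$, and $t_{J^*}=t_{X^*}$ on $[0,\rho_s)$. Adding the equality case of (7) gives $V(s,A^*,\delta^*)\le\Phi(X^*)$. For $j=f$, the argument is at most $p_f$, and $H_f(\emptyset,p_f)=w_fp_f/2$. So $V(f,\emptyset,p_f)\le\Phi(J^*)$, and (1) completes the proof. ∎

The next lemma says that the lists are needed only when the straddling job has room to move in both directions.

**Lemma 6** *There is a candidate of value at most $\mathrm{OPT}+10\lambda\beta$ that either has an empty job set, or is of the form $(s,A,\delta)$ and satisfies the following with $\eta=\min\{\delta,p_s-\delta\}$:*

*(i) $w_s\eta\ge\beta$ and $\delta E_s(A)\le4\lambda w_s\eta$;*

*(ii) $p(A)\le2\tau_s$ and $w(A)\le16\lambda/\tau_s$;*

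*(iii) every $j$ with $s<j\le\max A$ satisfies $\rho_j\delta\le2w_s$, and belongs to $A$ if $w_j<w_s$.*

*Proof.* We use the notation of Lemma 5(b), and put $t=t_{X^*}$ and $o=p_s-\delta^*$. Then $t=\delta^*+M_{A^*}$ on $[\rho_s,w_s/\delta^*)$, and $t=0$ from $w_s/\delta^*$ on.

For $r\in[\rho_s,w_s/\delta^*)$, increase $x_s$ to $z=w_s/r$. Since $X^*$ is optimal, $\int_r^\infty\psi_z(t)\le w_sz$. By (3),
$$\int_r^{2r}t\le w_s. \tag{8}$$
This holds trivially for larger $r$. We have $\rho_s\ge\theta^2$, and $M_{A^*}$ vanishes from $\theta^{-2}$ on. Summing (8) over $4\lambda$ consecutive intervals thus gives $E_s(A^*)\le4\lambda w_s$.

Next increase $x_s$ to $p_s$. The integral term of $\Phi$ falls by at least $\delta^*E_s(A^*)$, while the other term rises by $w_so/2$. Hence $\delta^*E_s(A^*)\le w_so/2$.

By (2), $p(A^*)\le2\tau_s$, and so $w(A^*)=\rho_sp(A^*)+E_s(A^*)\le16\lambda/\tau_s$. Thus (ii) holds for every subset of $A^*$. We distinguish three cases.

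If $w_so\le4\beta$, take $(f,\emptyset,p_f)$ and apply Lemma 5(b).

If $w_so>4\beta$ and $w_s\delta^*\ge\beta$, take $(s,A^*,\delta^*)$. The two bounds on $E_s(A^*)$ give (i), and Lemma 1(b) gives (iii).

If $w_so>4\beta$ and $w_s\delta^*<\beta$, put
$$\delta=2\beta/w_s,\qquad r_0=2w_s/\delta,\qquad A=\{j\in A^*:\rho_j\le r_0\}.$$
Then $\delta<p_s/2$, so $\eta=\delta$, and $4\rho_s<r_0<w_s/\delta^*$. Inequality (8) at $r=r_0/2$ gives $\delta^*+p(A^*\setminus A)=t(r_0)\le\delta$. Hence $G_s(\delta+p(A))\le G_s(\delta^*+p(A^*))$. By (6),
$$H_s(A,\delta)\le Z_s(A^*)+(4\lambda+1)w_s\delta\le H_s(A^*,\delta^*)+10\lambda\beta .$$
This bounds the value. If $A\ne\emptyset$, then (i) follows from $E_s(A)\le4\lambda w_s$, and (iii) follows from the definition of $A$ and Lemma 1(b). ∎

Thinning preserves every sufficiently smooth objective, although the algorithm does not know that objective.

**Lemma 7** *Let $B$ lie in a bucket of $\mathrm{thin}_j$, and let $g$ be a quadratic polynomial on $\mathbb R^2$. Suppose that the absolute values of both partial derivatives of $g$ at $\pi(B)$, and the spectral norm of its Hessian, are at most $12Y$. Then some kept set $B'$ of the same bucket satisfies*
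$$Z_j(B')+g(\pi(B'))\le Z_j(B)+g(\pi(B))+\beta/k .$$

*Proof.* Put $\alpha=\nabla g(\pi(B))$. There is a grid point $u=\pi(B)-\alpha/(24Y)+\zeta$ in $[-1,2]^2$ with $\|\zeta\|^2\le\xi^2/2$. Let $B'$ be the set kept for $u$, and put $\Delta=\pi(B')-\pi(B)$. The minimality of $B'$ gives
$$Z_j(B')-Z_j(B)+\alpha\cdot\Delta\le24Y\zeta\cdot\Delta-12Y\|\Delta\|^2 .$$
Also $g(\pi(B'))-g(\pi(B))\le\alpha\cdot\Delta+6Y\|\Delta\|^2$. The total increase is therefore at most
$$24Y\zeta\cdot\Delta-6Y\|\Delta\|^2\le24Y\|\zeta\|^2\le\beta/k.\qquad∎$$

**Lemma 8** *The algorithm records a candidate of value at most $\mathrm{OPT}+32\lambda\beta$.*

*Proof.* Step 1 examines all candidates with an empty job set. We may therefore assume that Lemma 6 gives $(s,A,\delta)$ with $A\ne\emptyset$. Choose powers of two with
$$\tau=\tau_s,\qquad q\le w_s<2q,\qquad\bar\delta\le\delta<2\bar\delta,\qquad2\bar\eta\le\eta<4\bar\eta .$$
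They form a guess, by Lemma 4 and Lemma 6(i). Put $\gamma=11\lambda\beta$. Then $\gamma\le Y$ and $\bar\delta E_s(A)\le Y$.

For $A'\subseteq\{s+1,\dots,m\}$, put $\delta'=\delta+p(A)-p(A')$ and define
$$\Psi(A')=H_s(A',\delta')-H_s(A,\delta)+3\gamma\Bigl(\frac{\delta'-\delta}{\bar\eta}\Bigr)^2+\frac{\gamma\bar\delta}{Y}E_s(A').$$
We have $\Psi(A)\le\gamma$. If $|\delta'-\delta|\le2\bar\eta$, then $(s,A',\delta')$ is a candidate with the same $G_s$-term as $(s,A,\delta)$. Its value is at least $\mathrm{OPT}-\beta$ by Lemma 5(a), so $H_s(A',\delta')-H_s(A,\delta)\ge-\gamma$. Consequently,
$$|\delta'-\delta|\le2\bar\eta\ \text{ and }\ \Psi(A')\le2\gamma\quad\Longrightarrow\quad|\delta'-\delta|\le\bar\eta\ \text{ and }\ \bar\delta E_s(A')\le3Y. \tag{9}$$
This implication keeps the errors in length from accumulating.

During the iterations $j=\max A,\dots,s+1$, we follow one set $B$ and its completion $A'=B\cup R$, where $R=\{i\in A:i<j\}$. We start with $B=\{\max A\}\in\mathcal N$, so that $A'=A$. In step 2 of a later iteration, we follow $B\cup\{j\}$ if $j\in A$, and $B$ otherwise. The second choice is available because $j\notin A$ implies $w_j\ge q$, by Lemma 6(iii). Thus step 2 does not change $A'$. Whenever $B$ takes part in a thinning, we pass to a kept set, chosen below.

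The followed set enters $\mathcal N$ at most $1+w(A)/q\le18\lambda/(q\tau)$ times. Between these events, each thinning moves it to a list of larger index. Hence it takes part in at most $k$ thinnings.

We show by induction that, after $l$ thinnings,
$$\Psi(A')\le\gamma+l\beta/k,\qquad|\delta'-\delta|\le\bar\eta,\qquad\bar\delta E_s(A')\le3Y. \tag{10}$$
This holds for $l=0$. Suppose that it holds just before a thinning in iteration $j$. Then $p(B)\le p(A)+\bar\eta\le3\tau$ and $E_j(B)\le E_s(A')$, so $B$ lies in a bucket.

Let $B$ vary within this bucket. The sum $\delta'+p(B)$ is constant, so the jobs of $R$, which are processed after $B$, keep their completion times. Using (6), we obtain $\Psi(A')=\text{const}+Z_j(B)+g$, where
$$g=\delta'E_j(B)+w_s\delta'-\frac{\rho_j\delta'^2}2+3\gamma\Bigl(\frac{\delta'-\delta}{\bar\eta}\Bigr)^2+\frac{\gamma\bar\delta}Y\bigl(E_j(B)+(\rho_j-\rho_s)p(B)\bigr).$$
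Within the bucket, $p(B)$ and $-\delta'$ differ from $\bar\eta\pi_1$ by constants, and $E_j(B)=3Y\pi_2/\bar\delta$. So $g$ is a quadratic polynomial in $\pi(B)=(\pi_1,\pi_2)$.

At the followed set, $0<\delta'\le3\delta/2\le3\bar\delta$. We also have $\bar\eta\le\bar\delta\le\delta$, $\rho_j\delta\le2w_s$ and $6w_s\bar\eta\le Y$. Together with (10), these give
$$|\partial_1g|\le\bar\eta E_j(B)+\bar\eta\,(w_s+\rho_j\delta'+\rho_j\bar\delta)+6\gamma\le10Y,\qquad|\partial_2g|\le3Y\delta'/\bar\delta+3\gamma\le12Y,$$
$$|\partial_{11}g|=|6\gamma-\rho_j\bar\eta^2|\le6Y,\qquad|\partial_{12}g|=3Y\bar\eta/\bar\delta\le3Y,\qquad\partial_{22}g=0 .$$
Lemma 7 therefore provides a kept set for which $\Psi$ rises by at most $\beta/k$. In particular, $\Psi$ stays at most $\gamma+\beta\le2\gamma$. The new set lies in the same bucket, so the new $\delta'$ satisfies $|\delta'-\delta|\le2\bar\eta$. Now (9) restores (10).

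After iteration $s+1$, the set $R$ is empty, so $A'$ itself is stored. Step 1 of iteration $s$ then records a value of at most
$$V(s,A',\delta')\le V(s,A,\delta)+2\gamma\le\mathrm{OPT}+32\lambda\beta.\qquad∎$$

It remains to estimate the running time. A set $B$ is stored as the triple $(p(B),w(B),c(B))$, with a pointer for recovering its members. Adding job $j$ takes constant time, since $c(B\cup\{j\})=c(B)+w_j(p(B)+p_j)$. The number of pairs of a bucket and a grid point is
$$O\Bigl(\frac\tau{\bar\eta}\cdot\frac{Yk}\beta\Bigr)=O\Bigl(\frac{\lambda^3}\beta\Bigr)=O\Bigl(\frac1\theta\Bigr)$$
for every guess. So each list contains $O(1/\theta)$ sets, and $|\mathcal L|=O(\lambda/\theta)$.

Finding the minimizers in a bucket amounts to locating the grid points in a planar power diagram. For $N$ sites, this diagram can be built in $O(N\log N)$ time [3], and standard point location takes $O(\log N)$ time per query. Thus one thinning takes $O(\lambda^2/\theta)$ time.

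In step 1, $H_j(A,\delta)$ is non-decreasing in $\delta\in[0,p_j]$. Hence we need only examine $\delta=0$ and the values of $\delta$ for which $y=\delta+p(A)$ is a breakpoint of $G_j$. The former needs one binary search per set. For the latter, (6) shows that $H_j(A,y-p(A))+\rho_jy^2/2$ is linear in $y$ on $[p(A),p(A)+p_j]$. We compute the lower envelope of these segments, which takes $O(N\log N)$ time for $N$ segments [9], and evaluate it at the $O(1/\theta)$ breakpoints. This also takes $O(\lambda^2/\theta)$ time.

All iterations of all guesses therefore take $O(m\lambda^6/\theta)$ time. Since $m=O(\lambda^2/\theta)$, this covers the conversion in Lemma 5(a).

By Lemmas 4, 5 and 8, the additive error is $O(\theta\lambda^4)$, in units in which the original optimum is at least $1/3$. Choose the least admissible $\lambda$ for which this error bound is at most $\varepsilon/3$. Then $\lambda=O(\log(2/\varepsilon))$ and $1/\theta=O(\lambda^4/\varepsilon)$. The term $n\lambda$ of Lemma 4 is $O(n\log n)$ if $n\ge2/\varepsilon$, and is covered by the second term below otherwise.

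Every floor operation has an argument bounded by a polynomial in $1/\theta$, so it can be performed by $O(\lambda)$ comparisons within the bounds above. All numbers have encoding length polynomial in the input length and $\lambda$. We have proved the following.

**Theorem 9** *The single machine weighted tardiness problem with a common due date has a deterministic, strongly polynomial FPTAS with running time*
$$O\!\left(n\log n+\min\Bigl\{\frac n\varepsilon\log^{10}\frac2\varepsilon,\ \frac1{\varepsilon^2}\log^{16}\frac2\varepsilon\Bigr\}\right).\qquad∎$$

## 5 Lower Bound

Abboud–Bringmann–Hermelin–Shabtay [1] proved the following under SETH. For every $c>0$ there is a $c'>0$ such that Subset Sum with $k$ positive integers and target $b$ cannot be solved in $O(b^{1-c}2^{c'k})$ time. We reduce from this problem. As is usual in hardness proofs for common due dates, each integer is encoded by a pair of jobs. The point is to keep $1/\varepsilon$ linear in $b$.

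Let the integers be $\alpha_1,\dots,\alpha_k$, with sum $\sigma$. We may assume that $\alpha_i\le b\le\sigma$. Put $\bar p_i=(4k+2-4i)\sigma$ for all $i\ge0$. For $i=1,\dots,k$, *pair* $i$ consists of two jobs of lengths $\bar p_i+\alpha_i$ and $\bar p_i-\alpha_i$. The weight of each job is its length plus $4\sigma$. The total length is $4k^2\sigma$, and we choose $d$ so that
$$D=\sum_{i=1}^k\bar p_i+2b-\sigma\le3k^2\sigma .$$
Finally, put
$$Q=D^2+2\bar p_0D+\sum_{i=1}^k(\alpha_i^2-\bar p_i^2)\le45k^4\sigma^2 .$$

**Lemma 10** *If some subset of the integers sums to $b$, then $2\,\mathrm{OPT}=Q$. Otherwise $2\,\mathrm{OPT}\ge Q+\sigma$.*

*Proof.* Number the jobs of a schedule $S$ from the end. Let $t_i$ be the tardiness of the $i$th job, and put $x_i=\min\{p_i,t_i\}$. These are integers, with $t_i=\sum_{l\ge i}x_l$ and $(p_i-x_i)t_i=(p_i-x_i)x_i$. Since $\sum_ix_i=D$ and $4\sigma i=\bar p_0-\bar p_i$,
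$$2T(S)=2\sum_i(p_i+4\sigma)t_i=D^2+2\bar p_0D+\sum_i\phi_i,$$
where
$$\phi_i=x_i(2p_i-x_i-2\bar p_i)\ge x_i(p_i-2\bar p_i).$$
For $i>k$ we have $\bar p_i\le-2\sigma$. So $\phi_i=0$ if $x_i=0$, and $\phi_i\ge\sigma$ otherwise.

For $i\le k$, put $\mu_i=\alpha_i^2-\bar p_i^2\le-3\sigma^2$. There are three cases.

- If the $i$th job belongs to pair $i$ and $x_i=p_i$, then $\phi_i=\mu_i$.
- If it belongs to pair $i$ and $x_i\le p_i-1$, then $\phi_i\ge\mu_i+2\bar p_i-p_i\ge\mu_i+\sigma$.
- If it belongs to another pair, then $|p_i-\bar p_i|\ge3\sigma$, and $\phi_i\ge\min\{0,\,9\sigma^2-\bar p_i^2\}\ge\mu_i+\sigma$.

Thus $2T(S)=Q$ if the $i$th job belongs to pair $i$ for every $i\le k$ and these $k$ jobs have total length exactly $D$. Every other schedule has $2T(S)\ge Q+\sigma$. One job from each pair gives total length $D$ precisely when the integers $\alpha_i$ of the pairs contributing their longer job sum to $b$. ∎

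With $\varepsilon=1/(46k^4\sigma)$ we have $\varepsilon Q<\sigma$, so a $(1+\varepsilon)$-approximate schedule decides the Subset Sum instance. Here $n=2k$ and $1/\varepsilon\le46k^5b$. The input length is polynomial in $k$ and $\log b$. Applying the result of [1] with $c/2$ in place of $c$ gives the following.

**Theorem 11** *Assume SETH, and let $0<c<1$. Then no $(1+\varepsilon)$-approximation scheme for the problem has bit complexity bounded by $2^{o(n)}(1/\varepsilon)^{1-c}$ times a polynomial in the input length.* ∎

## 6 Conclusion

We have given a deterministic FPTAS for weighted tardiness with a common due date that runs in $O(n\log n)+\tilde O(\min\{n/\varepsilon,1/\varepsilon^2\})$ time. Pieces of early jobs absorb the rounding errors, and all choices of the straddling job share a few lists of size $\tilde O(1/\varepsilon)$. Under SETH, the exponent of $1/\varepsilon$ in the bound $n/\varepsilon$ is optimal. The logarithmic factors have not been optimized, and they cancel the gain over [12] when $n$ is at most a small power of $\log(1/\varepsilon)$. It remains open whether $\tilde O(n+\varepsilon^{-c})$ time is possible for some $c<2$.

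## References

[1] Abboud, A., Bringmann, K., Hermelin, D. & Shabtay, D., SETH-based lower bounds for Subset Sum and bicriteria path, 2022, ACM Trans. Algorithms, 18, Article 6.

[2] Agarwal, P. K., Har-Peled, S. & Varadarajan, K. R., Approximating extent measures of points, 2004, J. ACM, 51, 606-635.

[3] Aurenhammer, F., Power diagrams: properties, algorithms and applications, 1987, SIAM J. Comput., 16, 78-96.

[4] Bentley, J. L. & Saxe, J. B., Decomposable searching problems I: static-to-dynamic transformation, 1980, J. Algorithms, 1, 301-358.

[5] Chan, T. M., Faster core-set constructions and data-stream algorithms in fixed dimensions, 2006, Comput. Geom., 35, 20-35.

[6] Dudley, R. M., Metric entropy of some classes of sets with differentiable boundaries, 1974, J. Approx. Theory, 10, 227-236.

[7] Eastman, W. L., Even, S. & Isaacs, I. M., Bounds for the optimal scheduling of n jobs on m processors, 1964, Management Sci., 11, 268-279.

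[8] Fathi, Y. & Nuttle, H. W. L., Heuristics for the common due date weighted tardiness problem, 1990, IIE Trans., 22, 215-225.

[9] Hershberger, J., Finding the upper envelope of n line segments in O(n log n) time, 1989, Inform. Process. Lett., 33, 169-174.

[10] Ibarra, O. H. & Kim, C. E., Fast approximation algorithms for the knapsack and sum of subset problems, 1975, J. ACM, 22, 463-468.

[11] Kabasawa, T., Murata, K. & Shigeno, M., A note on FPTAS for single machine weighted tardiness problem with a common due date, 2008, Discussion Paper No. 1198, Department of Social Systems and Management, University of Tsukuba.

[12] Kacem, I., Fully polynomial time approximation scheme for the total weighted tardiness minimization with a common due date, 2010, Discrete Appl. Math., 158, 1035-1040.

[13] Kellerer, H. & Strusevich, V. A., A fully polynomial approximation scheme for the single machine weighted total tardiness problem with a common due date, 2006, Theoret. Comput. Sci., 369, 230-238.

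[14] Kianfar, K. & Moslehi, G., A note on "Fully polynomial time approximation scheme for the total weighted tardiness minimization with a common due date", 2013, Discrete Appl. Math., 161 (13-14).

[15] Lawler, E. L., Fast approximation algorithms for knapsack problems, 1979, Math. Oper. Res., 4, 339-356.

[16] Lawler, E. L. & Moore, J. M., A functional equation and its application to resource allocation and sequencing problems, 1969, Management Sci., 16, 77-84.

[17] Smith, W. E., Various optimizers for single stage production, 1956, Naval Res. Logistics Quart., 3, 59-66.

[18] Yuan, J., The NP-hardness of the single machine common due date weighted tardiness problem, 1992, Systems Sci. Math. Sci., 5, 328-333.
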